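# A Short Proof of the Convex Hull Description for CRNA Assignment and Handover Constraints

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convex hull theorem of Sinha, Bansal, Ozaltin and Russell for scheduling Certified Registered Nurse Anesthetists (CRNAs). The theorem concerns one CRNA, two consecutive periods and any finite number of Operating Rooms (ORs). It states that adding one inequality per subset of ORs to the linear relaxation of the assignment and handover constraints gives their convex hull. The original proof uses total unimodularity, disjunctive programming and Hoffman's Circulation Theorem. We work in the original variables and observe that a vertex of the strengthened relaxation either (a) lies in a product of two simplices whose vertices are feasible, or (b) is the binary point that keeps the CRNA in one OR with no handover. The argument uses only two textbook facts about vertices of polyhedra.

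*Key words*: CRNA Scheduling, Handovers, Valid Inequalities, Convex Hull, Vertices

## 1. Introduction

When a CRNA leaves an OR during a surgery, another provider takes over the patient, and information may be lost in the exchange. Sinha et al. (2025) charge for these handovers in a two-stage stochastic integer program. Their decomposition algorithm obtains cuts from the linear relaxation of the second stage, so its speed depends on the strength of that relaxation.

They strengthen it with a family of inequalities indexed by subsets of ORs. Their main theoretical result (Corollary 1 of their paper) is that this family completes the convex hull description of the assignment and handover constraints of one CRNA over two consecutive periods.

In this paper, we reprove that result in full. The proof rests on one observation: the solution in which the CRNA stays in one OR and makes no handover satisfies *all but three* of the describing inequalities with equality. At any vertex not already covered by a product of two simplices, we can choose the OR so that these three inequalities are slack. The vertex must then be that solution.

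Section 2 discusses earlier work, Section 3 defines the sets, and Section 4 states the results. Section 5 concludes, and Appendix A contains the proofs.

## 2. Literature Review

Section 2.1 covers the original proof and related formulations, and Section 2.2 covers related proof methods. Section 2.3 lists our contributions.

### 2.1. Handover and Changeover Formulations

The inequalities and the theorem are due to Sinha et al. (2025), whose proof is the only one we know in the literature. They split the binary set according to the value of the handover variable and convexify each part by total unimodularity. Disjunctive programming then gives an extended formulation. To project it, they build a network, apply Hoffman's Circulation Theorem, evaluate eight families of cuts and discard the dominated inequalities.

Similar structures appear elsewhere. Wolsey (1997) surveys changeover formulations in production planning, including unit-flow models. Burlacu et al. (2024) describe the polytope in which choices from two sets of binary variables imply a choice from a third. We use no result from these papers.

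### 2.2. Methods for Convex Hull Proofs

The closest earlier idea is the optimal coupling of two probability distributions, which goes back to Doeblin (see Angel and Spinka 2019, Theorem 1). For distributions $p$ and $q$ on a finite set, it gives random variables $X\sim p$ and $Y\sim q$ with $\Pr(X=Y=j)=\min\{p_j,q_j\}$ for every $j$. This suggests another route to the theorem: add an idle state, couple the assignments of the two periods, and enlarge the handover event until it has the prescribed probability. It is the shortest alternative we know, although we have not seen it written out for this set. Such a construction can also be phrased with subsets of the unit interval, following Zuckerberg (2016); see Bärmann et al. (2020) for an application to multiple-choice constraints.

A self-contained proof along these lines must split both assignments into common and residual parts, assemble a joint distribution, and verify its marginals and its handover probability. The diagonal of the coupling suggested the special points in our proof, but we need only one OR that has positive weight in both periods. Identifying a vertex through its tight inequalities is a standard technique (Schrijver 1986, Chapter 8).

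### 2.3. Contributions

Our contributions are the following:

i. We prove the convex hull theorem for one CRNA, two consecutive periods and any finite set of ORs by a two-case vertex argument. It uses no auxiliary variables, total unimodularity, flow theorem or coupling theorem.

ii. We obtain the two intermediate propositions of the original proof as short consequences of the theorem.

## 3. Model Formulation

Fix a CRNA $i$ and a period $t$ other than the last. Let $J$ be the finite, possibly empty, set of ORs in which a surgery continues from period $t$ into period $t+1$. The binary variables $x_j$ and $y_j$ indicate that the CRNA is in OR $j$ in periods $t$ and $t+1$, respectively. The binary variable $w$ records a handover. In the notation of Sinha et al. (2025), these objects are $J_t$, $x_{ijt}$, $x_{ij(t+1)}$ and $w_{it}$.

For $A\subseteq J$, write $x(A)=\sum_{j\in A}x_j$, and similarly for other vectors. Let $\mathbf e_j$ be the $j$th unit vector. The assignment and handover constraints define the set

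$$
\mathcal Q=\bigl\{(w,\mathbf x,\mathbf y)\in\{0,1\}^{1+2|J|}:\ x(J)\le 1,\ \ y(J)\le 1,\ \ w\ge x_j-y_j\ \ \forall j\in J\bigr\}.
$$

Let $\mathcal P$ be the set of real vectors $(w,\mathbf x,\mathbf y)$ satisfying

$$
\begin{aligned}
& w\ge x(A)-y(A) \qquad \forall A\subseteq J, &&\text{(1a)}\\
& x(J)\le 1,\quad y(J)\le 1, &&\text{(1b)}\\
& \mathbf x\ge \mathbf 0,\quad \mathbf y\ge \mathbf 0,\quad w\le 1. &&\text{(1c)}
\end{aligned}
$$

In (1a), the empty set gives $w\ge0$ and the singletons give the original handover constraints. The bounds $x_j,y_j\le1$ follow from (1b) and (1c). Hence $\mathcal P$ is bounded, and it is exactly the linear relaxation of $\mathcal Q$ together with the inequalities (1a) for $|A|\ge2$. Sinha et al. (2025) denote $\mathcal Q$ by $\mathcal Q_{it}$ and $\mathcal P$ by $\tilde{\mathcal Q}^L_{it}$.

## 4. Convex Hull of the Assignment and Handover Constraints

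Section 4.1 presents the convex hull result, and Section 4.2 applies it to the extended formulation. We use two standard facts (Schrijver 1986, Chapter 8):

- **(F1)** A bounded polyhedron is the convex hull of its vertices.
- **(F2)** A vertex of a polyhedron is the only point satisfying with equality all the defining inequalities that are tight at that vertex.

### 4.1. Valid Inequalities and Vertices of $\mathcal P$

Proposition 1 records the validity of (1), first shown by Sinha et al. (2025).

**PROPOSITION 1.** $\mathcal Q\subseteq\mathcal P$.

Proposition 2 supplies the converse.

**PROPOSITION 2.** *Every vertex of $\mathcal P$ belongs to $\operatorname{conv}(\mathcal Q)$.*

The proof compares $x(J)$ with $w$. If $x(J)\le w$, the handover variable covers the whole first-period assignment, and the two periods can be treated independently. If $x(J)>w$, then (1a) forces some OR $k$ to have positive weight in both periods, and the vertex turns out to be $(0,\mathbf e_k,\mathbf e_k)$.

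Since $\mathcal P$ is convex, Proposition 1 gives $\operatorname{conv}(\mathcal Q)\subseteq\mathcal P$. Proposition 2 and (F1) give the reverse inclusion. This proves the theorem of Sinha et al. (2025).

**COROLLARY 1.** *For every finite set $J$, $\operatorname{conv}(\mathcal Q)=\mathcal P$.*

### 4.2. Extended Formulation for $\mathcal Q$

This subsection is not needed for Corollary 1. The original proof passes through the polyhedron $\mathcal V$ of vectors $(w,\mathbf x,\mathbf y,\mathbf u,\mathbf v)$ satisfying

$$
\begin{aligned}
& x_j-y_j\le u_j-v_j\le w \qquad \forall j\in J, &&\text{(2a)}\\
& w-1+x(J)\le u(J)\le w,\qquad w-1+y(J)\le v(J)\le w, &&\text{(2b)}\\
& \mathbf 0\le\mathbf u\le\mathbf x,\qquad \mathbf 0\le\mathbf v\le\mathbf y. &&\text{(2c)}
\end{aligned}
$$

Propositions 2 and 3 of Sinha et al. (2025) are the two equalities below. Both follow from Corollary 1.

**PROPOSITION 3.** $\operatorname{conv}(\mathcal Q)=\operatorname{Proj}_{(w,\mathbf x,\mathbf y)}\mathcal V=\mathcal P$.

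## 5. Conclusion

The convex hull of the assignment and handover constraints can be established by examining a single vertex in two cases. One case is a product of simplices. The other is settled by a binary point at which all but three inequalities are tight. Like the original theorem, the result applies to one CRNA and two consecutive periods. It does not describe the convex hull of the full second-stage problem, in which OR coverage links different CRNAs.

## Appendix A: Proof of Propositions

***Proof of Proposition 1:*** Only (1a) needs checking. Take $(w,\mathbf x,\mathbf y)\in\mathcal Q$ and $A\subseteq J$. If $x(A)=0$, then $x(A)-y(A)\le0\le w$. Otherwise $x(A)=x_k$ for some $k\in A$, and $x(A)-y(A)\le x_k-y_k\le w$. □

***Proof of Proposition 2:*** Let $\mathbf z=(w,\mathbf x,\mathbf y)$ be a vertex of $\mathcal P$.

*Case 1: $x(J)\le w$.* The pair $(w,\mathbf x)$ is a convex combination of $(0,\mathbf 0)$, $(1,\mathbf 0)$ and the points $(1,\mathbf e_j)$, with weights $1-w$, $w-x(J)$ and $x_j$. The vector $\mathbf y$ is a convex combination of $\mathbf 0$ and the points $\mathbf e_j$, with weights $1-y(J)$ and $y_j$. Every point of the first list, paired with any point of the second, belongs to $\mathcal Q$. Multiplying the weights shows that $\mathbf z\in\operatorname{conv}(\mathcal Q)$.

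*Case 2: $x(J)>w$.* Then $w<1$ by (1b). For $A=\{j:x_j>0\}$, inequality (1a) gives $y(A)\ge x(J)-w>0$, so some $k$ has $x_k>0$ and $y_k>0$. The point $(0,\mathbf e_k,\mathbf e_k)\in\mathcal Q$ satisfies every inequality of (1) with equality, except

$$
w\le1,\qquad x_k\ge0,\qquad y_k\ge0.
$$

None of these three is tight at $\mathbf z$. By (F2), $\mathbf z=(0,\mathbf e_k,\mathbf e_k)$. □

***Proof of Proposition 3:*** Each point of $\mathcal Q$ satisfies (2) with $\mathbf u=w\mathbf x$ and $\mathbf v=w\mathbf y$, as substituting $w=0$ and $w=1$ shows. The projection of $\mathcal V$ is convex, so it contains $\operatorname{conv}(\mathcal Q)$.

Conversely, at any point of $\mathcal V$ and for every $A\subseteq J$,

$$
x(A)-y(A)\le u(A)-v(A)\le u(J)\le w,
$$

which is (1a). The outer terms of (2b) give (1b), and (2c) gives $\mathbf x,\mathbf y\ge\mathbf 0$. Also, $w\le 1+u(J)-x(J)\le1$ by (2b) and (2c). The projection is therefore contained in $\mathcal P$, which equals $\operatorname{conv}(\mathcal Q)$ by Corollary 1. □
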